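# A Short Convergence Proof for Model-Based Reinforcement Learning in ε-Stationary MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an ε-stationary Markovian decision problem the transition probabilities may change at every step, provided that they stay within ε of a fixed matrix $p^*$. The convergence theorem of Kalmár, Szepesvári and Lőrincz bounds the limiting error of model-based reinforcement learning in such a problem. Their argument is written out for independent samples and exactly solved models, and it leaves the general case to martingale theory and to an external theorem on asynchronous iteration. We give a short, self-contained proof of the whole statement, with the same constant, for adaptively chosen actions and asynchronous updates. Its probabilistic part is one telescoping sum. It uses no law of large numbers, martingale convergence theorem, maximal inequality or stopping time.

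## 1 Introduction

Model-based reinforcement learning (RL) estimates transition probabilities by observed frequencies and applies dynamic programming to the estimates. Kalmár, Szepesvári and Lőrincz [11] used it to teach a robot to switch between controllers. The transitions in that task are only approximately stationary. Their main theorem (Theorem 2 of [11]) says that if the transition probabilities stay within ε of $p^*$, then Adaptive Real-Time Dynamic Programming (ARTDP) has a limiting error of at most a constant times ε.

A complete proof faces two difficulties. The samples are dependent and arrive at times chosen by the learner, and the value estimates are updated a few states at a time while the model keeps changing. The proof in [11] indicates how each difficulty could be handled, but carries out neither step.

The simplification offered here is to *leave the samples uncentred*. Compare an estimated probability with a threshold slightly above its permitted range. An exponential of the accumulated excess then shrinks, in conditional mean, by a fixed factor at each visit. Summing these losses shows directly that the threshold is reached at only finitely many visits. The rest is a classical deterministic argument, in which every update is compared with the single function $v^*$.

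Section 2 contains the definitions and the entire proof. Section 3 compares it with the other available proofs, Section 4 credits earlier work, and Section 5 concludes.

## 2 Learning in ε-Stationary Problems

We begin with the decision problem and the algorithm. A deterministic stability theorem comes next, and the convergence theorem last.

### 2.1 Markovian Decision Problems

Consider a Markovian decision problem (MDP) with a set $S$ of $n$ states, finite nonempty sets $U(x)$ of admissible actions, transition probabilities $p^*$, immediate costs $c$ and discount factor $0\le\gamma<1$. All state-action pairs below are admissible, $\|\cdot\|$ is the largest absolute value of an entry, and $C=\|c\|$. The optimal value function satisfies

$$v^*(x)=\min_{a\in U(x)}\Big(c(x,a)+\gamma\sum_y p^*(x,a,y)\,v^*(y)\Big).\tag{1}$$

Hence $\|v^*\|\le C+\gamma\|v^*\|$, that is, $\|v^*\|\le C/(1-\gamma)$.

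At time $t$ the learner takes action $a_t$ in state $x_t$, and observes the next state $y_t$ and the cost $c_t=c(x_t,a_t)$. With $\delta$ the Kronecker function, it updates the pair $(x,a)=(x_t,a_t)$ by

$$N_{t+1}(x,a)=N_t(x,a)+1,\qquad \tilde p_{t+1}(x,a,y)=\frac{N_t(x,a)\,\tilde p_t(x,a,y)+\delta(y,y_t)}{N_{t+1}(x,a)},\tag{2}$$

and leaves the other pairs unchanged. Here $N_0=1$, and each row $\tilde p_0(x,a,\cdot)$ is nonnegative with sum at most one. Rule (2) preserves this property of the rows. The cost estimates $\tilde c_t$ are running averages of the observed costs, so $\tilde c_t\to c$ if every pair is visited infinitely often. The estimated model defines the operator

$$(T_tv)(x)=\min_{a\in U(x)}\Big(\tilde c_t(x,a)+\gamma\sum_y\tilde p_t(x,a,y)\,v(y)\Big).\tag{3}$$

### 2.2 Asynchronous Backups

The algorithm keeps a table $v\in\mathbb R^S$, with arbitrary initial value $v_0$. At stage $t\ge1$ it runs a loop of *backups*. Each backup selects some states $x$, by any rule, and overwrites their entries $v(x)$ with $(T_tv)(x)$. The table at the end of the loop is $v_t$.

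In ARTDP the learner's current state is among those backed up at each stage. We also allow the loop to run to convergence, as in Adaptive Dynamic Programming (ADP). Then $v_t$ is the limiting table.

**Theorem 1.** *Suppose that every state is backed up at infinitely many stages and that, for some $b\ge0$ and $t_0$,*

$$\|T_tv-v^*\|\le\gamma\|v-v^*\|+(1-\gamma)b\qquad\text{for all }v\text{ and all }t\ge t_0.\tag{4}$$

*Then $\limsup_{t\to\infty}\|v_t-v^*\|\le b$.*

*Proof.* Take $s\ge t_0$ and $d\ge0$ with $\|v_s-v^*\|\le b+d$. By (4), a backup applied to a table with error at most $b+d$ writes entries with error at most $b+\gamma d$. So the bound $b+d$ persists, and every entry written after stage $s$ has error at most $b+\gamma d$. Both bounds survive the limit at the end of an infinite loop. Once every state has been backed up again, we therefore have $\|v_t-v^*\|\le b+\gamma d$ for good. Repeating the argument $k$ times gives $b+\gamma^kd$, and $\gamma^k\to0$. ∎

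### 2.3 The Convergence Theorem

Let $\mathcal F_t$ be the σ-field of the history just before $y_t$ is drawn, including $x_t$ and $a_t$. The observations come from an *ε-stationary MDP* around $p^*$ if, for all $t$ and $y$,

$$P(y_t=y\mid\mathcal F_t)=p_t(x_t,a_t,y),\qquad \|p_t-p^*\|\le\varepsilon.\tag{5}$$

Conditioning on $\mathcal F_t$ spells out the Markov property of the model in [11]. The actions may depend on the history in any way, and so may the matrices $p_t$.

**Theorem 2 (Convergence theorem of [11]).** *Suppose that (5) holds and that every state-action pair is visited infinitely often with probability one (w.p.1). Then, w.p.1, the estimates of ARTDP satisfy*

$$\limsup_{t\to\infty}\|\tilde p_t-p^*\|\le\varepsilon\qquad\text{and}\qquad\limsup_{t\to\infty}\|v_t-v^*\|\le\gamma\frac{nC\varepsilon}{(1-\gamma)^2}.$$

*The second bound also holds for any other schedule that backs up each state at infinitely many stages, and for the optimal value functions $v_t^*$ of the estimated models.*

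*Proof.* The only probabilistic step is the following one-sided bound for a running average. Call $t$ a *visit* if $I_t=1$.

**Lemma 1.** *Let $I_t\in\{0,1\}$ be $\mathcal F_t$-measurable, with $\sum_tI_t=\infty$ w.p.1. Let $\xi_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable, and let $m\ge0$ be a constant such that $E[\xi_t\mid\mathcal F_t]\le m$ on $\{I_t=1\}$. Starting from $N_0=1$ and a constant $z_0\in[0,1]$, put*

$$N_{t+1}=N_t+I_t,\qquad N_{t+1}z_{t+1}=N_tz_t+I_t\xi_t .$$

*Then $\limsup_{t\to\infty}z_t\le m$ w.p.1.*

*Proof.* Since $z_t\le1$, we may assume $m<1$. Fix a rational $q\in(m,1)$, let $\lambda=(q-m)/2$, and set

$$W_t=\exp\big(\lambda N_t(z_t-q)\big).$$

Each $W_t$ is bounded and $\mathcal F_t$-measurable. If $I_t=0$, then $W_{t+1}=W_t$. If $I_t=1$, the inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives

$$W_{t+1}/W_t=e^{\lambda(\xi_t-q)}\le1+\lambda(\xi_t-q)+\lambda^2,$$

and the right side has conditional mean at most $1+\lambda(m-q)+\lambda^2=1-\lambda^2$. Therefore

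$$\lambda^2\,E[I_tW_t]\le E[W_t]-E[W_{t+1}].\tag{6}$$

Summing over $t$ yields $E\big[\sum_tI_tW_t\big]\le W_0/\lambda^2<\infty$. So, w.p.1, only finitely many visits have $W_t\ge1$, that is, $z_t\ge q$. At any time, $z_t$ keeps its value until the next visit, and there always is a next visit. Hence $z_t<q$ for all large $t$. Letting $q$ decrease to $m$ through the rationals proves the lemma. ∎

Fix $(x,a,y)$ and let $I_t=\delta(x,x_t)\delta(a,a_t)$. By (2) and (5), the lemma applies to both of the choices

$$\begin{aligned}
\xi_t&=\delta(y,y_t), & z_t&=\tilde p_t(x,a,y), & m&=p^*(x,a,y)+\varepsilon,\\
\xi_t&=1-\delta(y,y_t), & z_t&=1-\tilde p_t(x,a,y), & m&=1-p^*(x,a,y)+\varepsilon .
\end{aligned}$$

There are finitely many triples $(x,a,y)$, so the first bound of the theorem follows.

Now fix a sample path on which that bound holds and every pair is visited infinitely often. On this path $\tilde c_t\to c$, and ARTDP backs up each state at infinitely many stages. The expressions minimized in (3) and (1) differ by

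$$\gamma\sum_y\tilde p_t(x,a,y)\,(v-v^*)(y)+(\tilde c_t-c)(x,a)+\gamma\sum_y(\tilde p_t-p^*)(x,a,y)\,v^*(y).$$

Two minima differ by at most the largest difference between corresponding terms. Using $\|v^*\|\le C/(1-\gamma)$, we get

$$\|T_tv-v^*\|\le\gamma\|v-v^*\|+\Big(\|\tilde c_t-c\|+\frac{\gamma nC}{1-\gamma}\,\|\tilde p_t-p^*\|\Big).\tag{7}$$

Take any $b>\gamma nC\varepsilon/(1-\gamma)^2$. The bracket in (7) does not depend on $v$ and is eventually below $(1-\gamma)b$, so (4) holds. Theorem 1 gives $\limsup_t\|v_t-v^*\|\le b$. Putting $v=v_t^*=T_tv_t^*$ in (4) gives $\|v_t^*-v^*\|\le b$ for all large $t$. Letting $b$ decrease to $\gamma nC\varepsilon/(1-\gamma)^2$ completes the proof. ∎

Two variants mentioned in [11] need no further argument. First, if the first observation is to overwrite the initial guess, take $N_0=0$. Then $W_0=1$ and the proof is unchanged. Second, suppose that the observed costs are random and uniformly bounded, with conditional means within $\varepsilon'$ of $c(x_t,a_t)$. After rescaling them to $[0,1]$, the same two applications of Lemma 1 give $\limsup_t\|\tilde c_t-c\|\le\varepsilon'$. By (7), the bound on the values then increases by $\varepsilon'/(1-\gamma)$.

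## 3 Comparison of Proofs

We compare proofs by what a reader has to check when no step is left to a citation.

The plan of [11] has four parts:

1. Split each average into centred noise and an average of the varying means.
2. Apply a strong law for martingale differences to the noise.
3. Compare the optimal value functions of two MDPs.
4. Adapt the convergence theory of [16] to pass from exactly solved models to asynchronous updates.

The last two parts can be replaced by the classical argument of Theorem 1, for which we claim no novelty. The shortest complete proofs that we could assemble from the literature combine that argument with parts 1 and 2. Most of their work then lies in the strong law, which must hold along the visits chosen by the learner. Table 1 lists the standard ways of obtaining it.

| Route | Construction | Further results needed |
|---|---|---|
| Martingale series [9] | Centre the samples, weight them by reciprocal visit counts, bound the variances | $L^2$ martingale convergence theorem, Kronecker's lemma |
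| Tail bounds [1, 10] | Centre the samples, re-index them by the visit times | Preservation of martingale differences at these stopping times, Azuma–Hoeffding inequality, Borel–Cantelli lemma |
| Betting [13, 15] | Build a nonnegative capital process, bound its logarithm from below | Almost sure boundedness of nonnegative supermartingales (Ville's inequality) |
| Lemma 1 | Derive (6) and sum it | None |

**Table 1.** Ways of bounding the model error. All four use the basic properties of expectation, including termwise integration of nonnegative series.

The saving comes from the strict loss in (6). Knowing only that $W_t$ is a supermartingale, one would need a maximal inequality or a convergence theorem to control its paths. Here the loss is proportional to $I_tW_t$, which already dominates the indicator of a visit with $z_t\ge q$. Times without a visit contribute zero, so nothing has to be re-indexed. The varying means enter only through their upper bound, so there is no separate bias term. The initial guess is absorbed in $W_0$.

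## 4 Related Work

Two lines of research lie behind this proof. The first concerns asynchronous dynamic programming. The shrinking boxes in the proof of Theorem 1 follow Bertsekas [3]. ARTDP is due to Barto, Bradtke and Singh [2]. Gullapalli and Barto [7] proved its convergence in stationary problems, and Szepesvári and Littman [16] obtained the convergence of model-based methods from a general comparison of asynchronous and synchronous processes. Theorem 2 and its constant belong to Kalmár, Szepesvári and Lőrincz [11] (see also their journal article [12]), and (7) is a form of the standard perturbation estimate behind their stability theorem.

Szita, Takács and Lőrincz [17] extended the theorem of [16] to varying environments and applied it to Q-learning. Csáji and Monostori [4] proved a relaxed convergence theorem for stochastic iterative algorithms, allowing both costs and transitions to vary. These frameworks cover general step sizes and algorithms that are not treated here, and they need correspondingly more machinery.

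The second line concerns laws of large numbers. The statement of Lemma 1 is known, since it follows from the martingale strong law [9]. Its proof also combines familiar devices. The exponential weight is that of Hoeffding [10] and Azuma [1], used for processes with negative drift by Hajek [8]. Summing a drift inequality is standard in stochastic approximation, as in Robbins and Siegmund [14]. The closest arguments we know are the betting proofs of Shafer and Vovk [15] and of Kumon and Takemura [13].

Reducing a strong law to a one-sided statement with strict drift is also classical, and appears for example in Curien's short proof [5]. That proof and the recent one of Diskin and Kireeva [6] rely on symmetries of independent, identically distributed samples, which are absent under (5). What the present article adds is the use of one summed drift inequality on the learner's own recursion, in its own time scale.

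## 5 Summary and Conclusions

The convergence theorem for ε-stationary MDPs has been proved from first principles, with its original constant, for dependent observations and asynchronous updates. The proof rests on two observations. Each visit shrinks an exponential of the model's excess error in conditional mean. Each round of backups shrinks the excess error of the value table by the factor $\gamma$. Summing the first and iterating the second gives the theorem.
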